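\documentclass{llncs}
\usepackage{amsmath}
\usepackage{amssymb}

\renewcommand{\Pr}{{\bf Pr}}
\newcommand{\E}{{\bf E}}
\newcommand{\Tw}{T_{\max}}
\newcommand{\Te}{T_{\rm exp}}

\begin{document}
\title{The Adaptive Query Complexity of Estimating\\ the Number of Defectives\\ at Every Accuracy and Confidence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We determine, up to an absolute constant factor, how many adaptive group tests are needed to estimate the number $d$ of defectives among $n$ items within a factor of $1\pm\epsilon$ with failure probability $\delta$. The result covers all $n$, $d$, $\epsilon\le 1/2$ and $\delta\le 1/5$. We also determine the worst-case number of tests up to an additive $O(d+\log(1/\delta))$. For example, for constant $\delta$, large $n$ and $\epsilon=d^{-\alpha}$ with $1/2<\alpha<1$, it is $(2\alpha-1)d\log_2 d\pm O(d)$.
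\end{abstract}

\section{Introduction}
In group testing, an unknown subset $I$ of $n$ items is defective. An algorithm learns about $I$ through queries: it names a set of items and is told whether this set meets $I$. The model goes back to Dorfman's work on pooled blood samples~\cite{D43}. Its theory and applications are surveyed in~\cite{AJS19}.

When the goal is to measure the prevalence of an infection, or to tune a later search, only the size of $I$ matters. The task is then to approximate $|I|$ within a factor of $1\pm\epsilon$ with probability at least $1-\delta$. We consider \emph{adaptive} algorithms, which see each answer before they choose the next query.

Bshouty et al.~\cite{B18} gave upper and lower bounds for this task that nearly agree for constant $\epsilon$ and move apart as $\epsilon$ decreases. We close the gap over the whole range of the parameters. This takes both new lower bounds and a new algorithm, and we present them in that order.

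\subsection{Previous and New Results}
Suppose there are at most $d$ defectives, where $d$ is unknown to the algorithm, and write $L=\ln(1/\delta)$. Following~\cite{CX14,RT14}, Falahatgar et al.~\cite{F16} achieved $2\log\log d+O(L/\epsilon^2)$ expected queries and showed that $(1-\delta)\log\log d-O(1)$ are necessary. The main theorem of~\cite{B18} gives, for any constant $c>1$, an algorithm with
\begin{equation}\label{old}
(1-\delta+\delta^c)\log\log d+O(\sqrt{\log\log d})+O(L/\epsilon^2)+\tilde O(L)
\end{equation}
expected queries. That paper also proves an $\Omega(L/\epsilon)$ lower bound in a restricted range of the parameters. Its worst-case bounds have the term $\log\log n$ on the upper side and $\log\log d$ on the lower side. For constant $\epsilon$, see also~\cite{BH23}.

For very small $\epsilon$ one can count exactly. Improving on Cheng~\cite{C11}, Bshouty, Haddad-Zaknoon et al.~\cite{B20} did so with $(1+o(1))d\log(d/\delta)$ queries. They also proved that exact counting needs $(1-o(1))d\log(1/(2\delta))$ queries when $n$ is large. For constant $\delta$, Ambainis et al.~\cite{ABRW16} determined the randomized complexity of a gap version of the problem, $\min\{d,1/\epsilon^2\}$, up to logarithmic factors. Their lower bound is a reduction from Gap Hamming Distance~\cite{CR12}. The standard reduction for distinct elements~\cite{IW03} gives $\Omega(\min\{d,1/\epsilon^2\})$ in the same way. None of these lower bounds is superlinear in $d$ when $\delta$ is constant.

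We show that one function governs the problem. Let $k_s$ be the least $k\ge1$ such that no integer is a correct estimate of both $s$ and $s+k$. Thus $k_s=\Theta(1+\epsilon s)$. Define
\begin{equation}\label{psi}
x_s=\frac{s}{k_s}\left(\delta^{-1/k_s}-1\right),\qquad
\psi(s)=s\log\min\left\{1+x_s,\frac{2n}{s}\right\},
\end{equation}
and let $\Psi=\Psi(d)=\max_{1\le s\le d}\psi(s)$. Our bounds are in the following table. They hold for all $1\le d\le n$, $0\le\epsilon\le1/2$ and $0<\delta\le1/5$.

\begin{center}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{l||c|c|}
Queries & Upper Bound & Lower Bound\\
\hline\hline
Expected & $(1-\delta+\delta^c)\log\log d+{}$ & the larger of $\Omega(\Psi)$ and\\
(Theorems \ref{LBorder}, \ref{LBloglog}, \ref{UBexp}) & $O(\log\log\log d+\Psi)$ & $(1-\delta)\log\log d-2$\\
\hline
Worst case & $O(\min\{d,\log\log n\}+\Psi)$ & $\Omega(\min\{d,\log\log n\}+\Psi)$\\
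(Theorems \ref{LBorder}, \ref{LBloglog}, \ref{UBworst}) & & \\
\hline
Worst case, additive & $\Psi+O(d+L)$ & $\Psi-O(d)$\\
(Theorems \ref{LBsharp}, \ref{UBsharp}) & & \\
\hline\hline
\end{tabular}
\end{center}

In particular, the optimal expected number of queries is $\Theta(\log\log d+\Psi)$. For large $n$, the function $\Psi$ has three regimes (Lemma~\ref{size}):
$$
\Psi=\begin{cases}
\Theta(L/\epsilon^2) & \text{if } \epsilon\ge\sqrt{L/d},\\[2pt]
d\log\dfrac{L}{\epsilon^2d}\pm O(d) & \text{if } L/d\le\epsilon\le\sqrt{L/d},\\[6pt]
\Theta\big(d\log(1/\epsilon)+L/\epsilon\big)\quad & \text{if } 1/d\le\epsilon\le L/d.
\end{cases}
$$
So the term $L/\epsilon^2$ in (\ref{old}) is right in the first regime, and the lower bound $L/\epsilon$ of~\cite{B18} is right in the third once $L\ge\epsilon d\log(1/\epsilon)$. Between them lies a range in which neither is right. For instance, for constant $\delta$ and $\epsilon=1/(\sqrt d\log d)$, the worst-case complexity is $2d\log\log d\pm O(d)$. The bounds quoted above place it only between $\Omega(d)$ and $O(d\log d)$. We do not determine the constant factor in the first regime.

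For the lower bounds, we run the algorithm and then reveal enough defectives to explain every positive answer. This leaves a set $U$ inside which defectives can be added or removed without changing the run. We show that a correct algorithm must make $U$ small, and that each halving of $U$ costs about $d$ queries. Splitting a random set into two parts, as we do, is the familiar sprinkling idea. Describing $U$ by a short list of choices is in the spirit of Kleitman and Winston~\cite{KW82}. The sources of the algorithmic ideas are given in Section~\ref{secUB}.

For non-adaptive algorithms see~\cite{DM10,BCHHO23}, and for algorithms that never err see~\cite{B18}.

\section{Definitions and Preliminary Results}
This section fixes the model and collects three lemmas.

\subsection{Notations and Definitions}
The items are $[n]=\{1,\ldots,n\}$. A query $Q\subseteq[n]$ is \emph{positive} (answer $1$) if $Q\cap I\ne\emptyset$, and \emph{negative} (answer $0$) otherwise. Throughout, $0\le\epsilon\le1/2$, $0<\delta\le1/5$ and $L=\ln(1/\delta)>1$. Logarithms written $\log$ are binary. An iterated logarithm that is undefined or less than $1$ is read as $1$, and $j\log(a/j)$ is read as $0$ for $j=0$. Implied constants are absolute, apart from the dependence on $c$ in the table.

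An integer is \emph{valid for $s$} if it lies in $[(1-\epsilon)s,(1+\epsilon)s]$. For $s\ge1$, the gap $k_s$ is the least integer $k\ge1$ with $(1-\epsilon)(s+k)>\lfloor(1+\epsilon)s\rfloor$. Hence $\lfloor(1+\epsilon)s\rfloor$ is valid for each of $s,\ldots,s+k_s-1$, and no integer is valid for both $s$ and $s+k_s$. The definition also gives
\begin{equation}\label{gap}
\max\{1,\epsilon s\}\le k_s\le 1+4\epsilon s\le 3s.
\end{equation}

\subsection{Types of Algorithms}
An \emph{estimator} is a randomized adaptive algorithm that receives $n,\epsilon,\delta$ and, for every $I\subseteq[n]$, outputs with probability at least $1-\delta$ an integer valid for $|I|$. As in~\cite{B18}, we measure its cost in two ways.
\begin{enumerate}
\item The \emph{worst-case} (Monte Carlo) complexity $\Tw(d)$ is the largest number of queries over all $I$ with $|I|\le d$ and all random seeds.
\item The \emph{expected} complexity $\Te(d)$ is the largest expected number of queries over all $I$ with $|I|\le d$.
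\end{enumerate}
Clearly $\Te(d)\le\Tw(d)$. Our lower bounds hold for every estimator and every $d$. Each upper bound is attained by one estimator for all $d$ simultaneously.

\subsection{Preliminary Results}
We begin with the size of $\Psi$.

\begin{lemma}\label{size} Let $1\le d\le n$ and $\bar\epsilon=\epsilon+1/d$.
\begin{enumerate}
\item[(a)] Both $\psi(d)$ and $\Psi(d)$ are within constant factors of
$$\min\left\{d\log\left(1+\frac{L}{\bar\epsilon^2d}\right)+\frac{L}{\bar\epsilon},\ \ d\log\frac{2n}{d}\right\}.$$
\item[(b)] $1\le\min\{d,L/\epsilon^2\}=O(\Psi(d))$.
\item[(c)] If $L/d\le\epsilon\le\sqrt{L/d}$ and $n\ge L/\epsilon^2$, then $\Psi(d)=d\log(L/(\epsilon^2d))\pm O(d)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Put $a=s/k_s\ge1/3$ and $y=L/k_s$, so that $x_s=a(e^y-1)$. From $y\le e^y-1\le ye^y$ and $\frac23+\frac13e^y\ge e^{y/3}$ we get
\begin{equation}\label{sandwich}
\max\{1+ay,\ e^{y/3}\}\le 1+x_s\le(1+ay)e^y.
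\end{equation}
Since $k_d=\Theta(\bar\epsilon d)$, this proves (a) for $\psi(d)$. The first expression in the minimum increases with $d$, because $d\log(1+u/d)$ increases with both $d$ and $u$. The second is within a constant factor of the increasing function $d\ln(en/d)$. So (a) also holds for $\Psi(d)$.

Part (b) follows from $\log(1+u)\ge\min\{1,u\}$ and $L/\bar\epsilon^2\ge\frac14\min\{L/\epsilon^2,d\}$.

For (c), inequalities (\ref{gap}) and (\ref{sandwich}) give $\psi(s)\le d\log(1+L/(\epsilon^2d))+2L/\epsilon$ for all $s\le d$, and $L/\epsilon\le d$. Conversely, $k_d\le5\epsilon d$, so both $x_d$ and $2n/d$ are at least $L/(25\epsilon^2d)$.\qed
\end{proof}

By (a), multiplying $d$ or $L$ by a constant changes $\Psi(d)$ by at most a constant factor. The next lemma is a known result on competitive group testing.

\begin{lemma}\label{find}{\rm\cite{ST05,CDX14}} A deterministic adaptive algorithm can identify all $j$ defectives among $a$ items, without knowing $j$, using at most $j\log(a/j)+O(j+1)$ queries.
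\end{lemma}

Finally, we need some facts about occupancy.

\begin{lemma}\label{occ} Split $[N]$ into $m$ cells of equal size and choose a uniformly random $d$-subset of $[N]$. Let $Z$ be the number of cells it meets, $\mu_m(d)=\E Z$ and $J=d-Z$.
\begin{enumerate}
\item[(a)] $\mu_m(d+1)-\mu_m(d)\ge1-d/m$ for $d<N$, and $\E J\le d^2/(2m)$.
\item[(b)] If $s\ge1$ and $j=d-s\ge1$, then $\Pr[Z\le s]\le(eds/(jm))^j$.
\item[(c)] If $m\ge8d$ and $u>0$, then
$$\Pr[|J-\E J|\ge u]\le2\exp\left(-\min\left\{\frac{u^2m}{8d^2},\frac u2\right\}\right).$$
\end{enumerate}
\end{lemma}
\begin{proof}
Draw the points one at a time. When at most $s$ cells are occupied, the next point falls in an occupied cell with probability at most $s/m$. This gives (a). If $Z\le s$, then at least $j$ points fall in an occupied cell at a time when at most $s$ cells are occupied. This has probability at most $\binom dj(s/m)^j$, which gives (b).

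For (c), let $n_i$ be the number of points in cell $i$ and $Y_i=\max\{n_i-1,0\}$, so that $J=\sum_iY_i$. The multivariate hypergeometric distribution is negatively associated~\cite{JP83}. Hence $\E e^{\theta J}\le\prod_i\E e^{\theta Y_i}$ for every real $\theta$. Since $\Pr[n_i\ge t]\le(d/m)^t/t!$ and $(t-1)^2/t!\le2/3$,
$$\E[Y_i^2e^{Y_i}]\le\frac23\sum_{t\ge2}e^{t-1}(d/m)^t\le4(d/m)^2.$$
Using $e^y\le1+y+y^2e^{|y|}/2$, we obtain $\E e^{\theta(J-\E J)}\le\exp(2\theta^2d^2/m)$ for $|\theta|\le1$. Now apply Markov's inequality with $\theta=\pm\min\{1,um/(4d^2)\}$.\qed
\end{proof}

\section{Lower Bounds}
Fix an estimator and $d\in[n]$, and write $k=k_d$ and $x=x_d$. Let $T$ be the number of queries that the estimator asks on a uniformly random set of $d$ defectives.

\subsection{Exposing the Defectives}
Let $q\ge1$ be an integer. Stop the estimator without output if it tries to ask more than $q$ queries, and pad shorter runs with empty queries. Only finitely many query trees are now possible, so we may assume that the seed is discrete. For a fixed seed, the answer string $\tau\in\{0,1\}^q$ determines the queries $Q_1,\ldots,Q_q$ and the output. For $S\subseteq[q]$ and $K\subseteq I$, put
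$$U(\tau,S)=[n]\setminus\bigcup_{t:\ \tau_t=0\text{ or }t\in S}Q_t,\qquad
\Gamma(K)=\{t:\tau_t=1,\ Q_t\cap K=\emptyset\}.$$
So $\Gamma(K)$ lists the positive answers that $K$ does not explain.

Let $I$ be the disjoint union of $A$ and $B$. The \emph{exposure of $(A,B)$} is the following process, carried out after the run.
\begin{quote}
Start with $K=A$ and $S=\emptyset$. While $\Gamma(K)\ne\emptyset$, pick $t\in\Gamma(K)$ uniformly at random, add $t$ to $S$, and add the items of $Q_t\cap B$ to $K$. At the end, let $U=U(\tau,S)$.
\end{quote}
Each step exposes at least one new item of $B$, so $|S|\le|B|$. Every picked query misses $A$, so $A\subseteq U$. The exposed items are exactly those of $B\setminus U$.

The \emph{view} consists of the seed, $A$, $\tau$, and the sequence of picks $t$ together with the sets $Q_t\cap B$. It determines $U$ and the output. Suppose we replace $B\cap U$ by an arbitrary subset of $U\setminus A$. Every positive query still meets the final set $K$, and every negative query still misses all defectives. So the run is unchanged. The picked queries miss $U$, so the same picks expose the same items and have the same probability. This proves:
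\begin{quote}
$(*)$ The sets $B$ that can produce a given view are the unions of its exposed items with an arbitrary subset of $U\setminus A$. All of them produce it with the same probability.
\end{quote}

Fix $b\in\{\lfloor d/2\rfloor,\lceil d/2\rceil\}$. For $-b\le i\le n-d$, let $P_i$ be the distribution of the view when $A$ and $B$ are uniformly random disjoint sets of sizes $d-b$ and $b+i$. We first show that correctness forces $U$ to be small.

\begin{lemma}\label{small} There is a constant $c_0\in(0,1]$ with the following property. Let $1\le R\le n/(8d)$. Let $G$ be the set of views in which $|U|\ge n/R$ and the output is valid for $d$. If $\beta:=P_0(G)\ge3\delta/2$, then $R\ge1+c_0\beta^2x$.
\end{lemma}
\begin{proof}
Discard from $G$ the views with $P_0(v)=0$, and consider $v\in G$. Let $j$ be $b$ minus the number of exposed items, and let $z=|U|-|A|-j$. Under $P_0$, $z$ is the number of non-defective items in $U$. Thus $0\le j\le b$ and $7d\le|U|-d\le z\le n-d$. By $(*)$,
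$$P_i(v)=c(v)\binom{j+z}{j+i}\Big/\binom{n-d+b}{b+i},$$
where $c(v)$ does not depend on $i$. For $-b<i\le k$, define
$$g(i)=\frac{j+i}{b+i},\qquad h(i)=\frac{n-d+1-i}{z+1-i},\qquad f(i)=g(i)h(i).$$
Then $P_{i-1}(v)=f(i)P_i(v)$ for $-j<i\le k$. Both $g$ and $h$ are nondecreasing, and $g\le1\le h$. In particular,
\begin{equation}\label{ratio}
P_0(v)\le f(k)^kP_k(v).
\end{equation}
Since $k\le3d$, we have $z+1-k\ge|U|-4d\ge|U|/2$. Therefore
$$\eta:=h(k)-1=\frac{n-d-z}{z+1-k}\le\frac{n-|U|}{|U|/2}\le2(R-1).$$

Let $w=\lceil100/\beta\rceil k$. We claim that there is $G'\subseteq G$ with $P_0(G')\ge0.9\beta$ on which
\begin{equation}\label{claim}
f(k)\le e^{0.1/k}+14\eta w/d.
\end{equation}
If $w>b/2$, then $w\ge d/4$, and (\ref{claim}) holds on all of $G$ because $f(k)\le1+\eta$.

Suppose that $w\le b/2$. Then $b\ge d/3$ and $b-w\ge d/6$. Let $G'$ consist of the $v\in G$ with $P_{-w}(v)\le(10/\beta)P_0(v)$. The other views have total $P_0$-probability at most $\beta/10$. Let $v\in G'$. If $j\le w$, then $f(-w)\le0$. If $j>w$, then
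$$f(-w)^w\le\prod_{i=-w+1}^0f(i)=\frac{P_{-w}(v)}{P_0(v)}\le\frac{10}\beta.$$
In both cases $f(-w)\le(10/\beta)^{1/w}\le e^{0.1/k}$. We may assume $f(k)>1$, since otherwise (\ref{claim}) is trivial. Then $(1-g(k))h(k)\le\eta$. Direct calculation gives
$$g(k)-g(-w)=(1-g(k))\frac{k+w}{b-w},\qquad h(k)-h(-w)=\eta\,\frac{k+w}{z+1+w}.$$
Consequently
\begin{align*}
f(k)-f(-w)&=(g(k)-g(-w))h(k)+g(-w)(h(k)-h(-w))\\
&\le\eta(k+w)\left(\frac6d+\frac1d\right)\le\frac{14\eta w}d.
\end{align*}
This proves the claim.

Under $P_k$ there are $d+k$ defectives, so every view in $G'$ has a wrong output. By (\ref{ratio}) and (\ref{claim}),
$$\delta\ge P_k(G')\ge0.9\beta\left(e^{0.1/k}+28(R-1)w/d\right)^{-k}.$$
Let $\gamma=0.9e^{-0.1}\beta$, so that $1.2\delta\le\gamma\le1$, and let $y=(\gamma/\delta)^{1/k}-1$. The last display gives $y\le28(R-1)w/d$. Also $y\ge\ln(1.2)/k\ge1/(6k)$. By Bernoulli's inequality,
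$$\delta^{-1/k}-1=\gamma^{-1/k}y+(\gamma^{-1/k}-1)\le\frac y\gamma+\frac1{k\gamma}\le\frac{7y}\gamma.$$
Multiplying by $d/k$, we get $x\le196(R-1)w/(k\gamma)=O((R-1)/\beta^2)$.\qed
\end{proof}

\subsection{Lower Bounds up to a Constant Factor}
A crude count of the possible sets $U$ already gives the right order.

\begin{theorem}\label{LBorder} Every estimator has $\Te(d)=\Omega(\Psi(d))$.
\end{theorem}
\begin{proof}
No integer is valid for both $0$ and $d$. So the estimator asks no query with probability at most $2\delta$, and $\E T\ge3/5$. This settles the case $n<16$. By Lemma~\ref{size}(a), if $n\ge16$ and $d>n/16$ we may replace $d$ by $\lfloor n/16\rfloor\ge d/32$. It therefore suffices to prove $\E T=\Omega(\psi(d))$ for $d\le n/16$.

Take $q=\lceil10\,\E T\rceil=O(\E T)$, $b=\lfloor d/2\rfloor$ and $R=(10\cdot3^q)^{2/d}$. Only positive queries are picked, so for a fixed seed there are at most $3^q$ pairs $(\tau,S)$. A fixed set with fewer than $n/R$ items contains $A$ with probability at most $R^{-d/2}$. Since $A\subseteq U$, it follows that $P_0(|U|<n/R)\le1/10$. The run is cut off with probability at most $1/10$, and the output is wrong with probability at most $1/5$. So, with probability at least $3/5$, the output is valid and $|U|\ge n/R$.

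By Lemma~\ref{small}, either $R>n/(8d)$ or $R\ge1+c_0x/3$. In the first case $\log R=\Omega(\log(2n/d))$, because $n/d\ge16$. In the second case $\log R\ge(c_0/3)\log(1+x)$, by concavity. Hence $\psi(d)=O(d\log R)=O(q)$.\qed
\end{proof}

The first bound below is, up to the additive constant, that of Falahatgar et al.~\cite{F16}. We recall their argument by Fano's inequality and deduce the second bound.

\begin{theorem}\label{LBloglog} Every estimator satisfies $\Te(d)\ge(1-\delta)\log\log d-2$ and
$$\Tw(d)\ge\min\{d,\ (1-\delta)\log\log n-2\}.$$
\end{theorem}
\begin{proof}
Choose $I$ uniformly among the sets $[4^i]$ with $1\le4^i\le d$. There are $M\ge\frac12\log d$ of them, and a valid output identifies $I$. By Fano's inequality, the answer string has entropy at least $(1-\delta)\log M-1$ given the seed. For a fixed seed the answer strings are prefix-free, so their expected length is at least their entropy. This gives the first bound.

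Now suppose $W:=\Tw(d)<d$, and that some run on some set $I$ asks more than $W$ queries. Keep one defective from each positive query among the first $W$, and delete all other defectives. The remaining set has size at most $d$ and gives the same first $W$ answers. So it also leads to more than $W$ queries, which is impossible. Hence $W\ge\Te(n)$, and the first bound applies.\qed
\end{proof}

\subsection{A Lower Bound up to an Additive $O(d)$}
The proof of Theorem~\ref{LBorder} loses a constant factor twice. It uses only the half $A$ of the defectives, and it spends $\Theta(q)$ bits on describing $S$. We remove the first loss by exposing both $(A,B)$ and $(B,A)$. We remove the second by showing that $\Gamma(K)$ stays large, so that the random picks cost only $O(d)$ bits in total.

\begin{lemma}\label{large} There are constants $r_0,C_1\ge2$ with the following property. Let $d\le n/2$, $r:=q/d\ge r_0$ and $R\ge C_12^r$. Let $A,B$ be uniformly random disjoint sets of sizes $\lceil d/2\rceil$ and $\lfloor d/2\rfloor$. Run the estimator once on $I=A\cup B$. Let $U_1$ and $U_2$ come from independent exposures of $(A,B)$ and $(B,A)$. Then
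$$\Pr\big[\,|U_1|<n/R\text{ and }|U_2|<n/R\,\big]\le2^{-\sqrt r/2}+C_12^r/R.$$
\end{lemma}
\begin{proof}
Fix the seed, and call a set \emph{small} if it has fewer than $n/R$ items. Generate $I$ as a random sequence of $d$ distinct items whose first $\lceil d/2\rceil$ entries form $A$. Conditioned on any of the other entries, an entry lies in a prescribed small set with probability at most $2/R$. We also use that, for real $0<y\le q$, the set $[q]$ has at most $(eq/y)^y$ subsets of size at most $y$.

\smallskip\noindent\emph{Step 1: few sets $I$ are exceptional.}
Call $I$, with answer string $\tau$, \emph{exceptional} if there are $H\subseteq I$ of size $j\ge d/\sqrt r$ and $S\subseteq[q]$ of size at most $d$ such that $U(\tau,S)$ is small, $H\subseteq U(\tau,S)$, and
$$|\Gamma(I\setminus H)|\le q\left(\frac j{8d}\right)^2.$$

Fix the positions of $H$ in the sequence, in one of at most $2^d$ ways, and condition on $K=I\setminus H$. The string $\tau$ can be rebuilt bit by bit from $K$ and $\Gamma(K)$, since $\tau_t=1$ exactly when $Q_t$ meets $K$ or $t\in\Gamma(K)$. Put $p=j/(8d)\le1/8$. Then $p\log(e/p^2)\le1$, so there are at most $(e/p^2)^{qp^2}\le2^{qp}=2^{rj/8}$ choices for $\Gamma(K)$. There are at most $(er)^d$ choices for $S$. Each resulting small set contains $H$ with conditional probability at most $(2/R)^j\le2^{-rj}$. As $rj\ge d\sqrt r$, for large $r_0$ we get
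$$\Pr[I\text{ is exceptional}]\le\left(2er\cdot2^{-7\sqrt r/8}\right)^d\le2^{-\sqrt r/2}.$$

\smallskip\noindent\emph{Step 2: the other sets.}
Call a pick \emph{early} if $|I\setminus K|\ge d/\sqrt r$ just before it, and \emph{late} otherwise. Each exposure has at most $d/\sqrt r$ late picks. The \emph{record} consists of $\tau$ and, for each of the two exposures, the sequence of early picks and the unordered set of late picks. It determines $U_1$ and $U_2$.

Fix a record in which $U_1$ and $U_2$ are small and the exposures have $a_1$ and $a_2$ early picks. Let $(A,B)$ be a pair that can produce this record, and suppose $I$ is not exceptional. Then $A\subseteq U_1$ and $B\subseteq U_2$. During the first exposure $I\setminus K\subseteq B\subseteq U_2$, and during the second $I\setminus K\subseteq A\subseteq U_1$. So at every early pick we have
$$|\Gamma(K)|>q\left(\frac j{8d}\right)^2,\qquad\text{where } j=|I\setminus K|.$$
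Within one exposure the values of $j$ are distinct elements of $[d]$, and $\prod_{j=1}^d(8d/j)^2\le(8e)^{2d}$. Hence, given $(A,B)$, the two prescribed sequences of early picks have probability at most $(8e)^{4d}q^{-a_1-a_2}$. Moreover, $\Pr[A\subseteq U_1,\ B\subseteq U_2]\le(2/R)^d$ for these fixed sets $U_1,U_2$. So the probability that this record occurs and $I$ is not exceptional is at most
$$(2/R)^d(8e)^{4d}q^{-a_1-a_2}.$$

For large $r_0$, the number of records with given $a_1,a_2$ is at most
$$2^qq^{a_1+a_2}(er^{3/2})^{2d/\sqrt r}\le2^qq^{a_1+a_2}2^d.$$
There are at most $(d+1)^2\le4^d$ pairs $(a_1,a_2)$. With $C_1=16(8e)^4$, the total probability is at most $(C_12^r/R)^d\le C_12^r/R$.\qed
\end{proof}

\begin{theorem}\label{LBsharp} Every estimator satisfies $\Pr[T\le\psi(d)-td]\le4\delta+O(1/t^2)$ for all $t\ge1$. Consequently,
$$\Tw(d)\ge\Psi(d)-O(d)\qquad\text{and}\qquad\Te(d)\ge(1-4\delta)\Psi(d)-O(d).$$
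\end{theorem}
\begin{proof}
Let $\rho=\psi(d)/d$, so that $2^\rho=\min\{1+x,2n/d\}$. Let $t_0$ be a large constant. We show that
\begin{equation}\label{tail}
\Pr[T\le\psi(d)-td]\le4\delta+4/t^2\qquad\text{for }t_0\le t\le\rho/2.
\end{equation}
This implies the first assertion. Indeed, that assertion is trivial for $t<2t_0$ and for $t>\rho$, and otherwise we apply (\ref{tail}) to $t/2$.

Take $q=\lfloor\psi(d)-td\rfloor$, so that $r=q/d$ satisfies $t-1\le r\le\rho-t$. Take
$$R=C_1t^22^r\le C_1t^22^{\rho-t}.$$
For large $t_0$ we have $1\le R\le n/(8d)$, Lemma~\ref{large} applies, and its bound is at most $2/t^2$.

Suppose (\ref{tail}) fails. Then, with probability at least $3\delta+2/t^2$, the estimator gives a valid output within $q$ queries and at least one of $U_1,U_2$ has $n/R$ or more items. The views of the two exposures have distribution $P_0$ for $b=\lfloor d/2\rfloor$ and $b=\lceil d/2\rceil$, respectively. So for one of these values of $b$, Lemma~\ref{small} applies with $\beta\ge3\delta/2+1/t^2$. It gives
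$$R\ge1+c_0x/t^4\ge c_02^\rho/t^4.$$
Thus $2^t\le C_1t^6/c_0$, which is false for large $t_0$. This proves (\ref{tail}).

Since $4\delta\le4/5$, a large constant $t$ gives $\Tw(d)\ge\psi(d)-O(d)$. Also,
$$\E T\ge d\int_0^\rho\Pr[T>\psi(d)-td]\,{\rm d}t\ge(1-4\delta)\psi(d)-O(d).$$
Finally, apply both bounds to the $s\le d$ that maximizes $\psi(s)$.\qed
\end{proof}

\section{Upper Bounds}\label{secUB}
We give one procedure for high accuracy and one for low accuracy, and combine them. Every algorithm first queries $[n]$ and outputs $0$ if the answer is negative. So we assume that $I\ne\emptyset$.

\subsection{An Upper Bound that Matches Theorem~\ref{LBsharp}}
The exact counting algorithm of~\cite{B20} hashes the items into so many cells that the defectives are unlikely to collide, and then finds the positive cells. We use fewer cells and allow collisions. When collisions are numerous, we correct for their mean, as in linear counting~\cite{WVT90}. The right number of cells is very sensitive to the unknown $|I|$. We therefore refine the cells gradually, as in tree splitting~\cite{Cap79}, and let the observed count decide when to stop.

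\medskip\noindent{\bf Algorithm Split.} Let $\kappa=2^{11}$ and $N=2^{\lceil\log n\rceil}$. Place the items at uniformly random distinct positions of $[N]$. For $m=1,2,4,\ldots,N$, divide $[N]$ into $m$ equal intervals, called cells. Let $Z_m$ be the number of \emph{positive} cells, those that hold a defective. Start with $m=1$. Knowing the positive cells and $s=Z_m$, proceed as follows.
\begin{enumerate}
\item If $m=N$, output $s$.
\item Otherwise, if $m\ge100\kappa s(1+x_s)$, stop. If $k_s\le\kappa L$, output $\lfloor(1+\epsilon)s\rfloor$. If $k_s>\kappa L$, output an integer $D\in[0,m/2]$ that minimizes $|\mu_m(D)-s|$.
\item Otherwise, \emph{refine}. Query the left half of every positive cell. If it is negative, the right half is positive. Treat the right halves of the other positive cells as single items, and find the positive ones by Lemma~\ref{find}. Double $m$ and repeat.
\end{enumerate}

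\begin{theorem}\label{UBsharp} {\bf Split} is an estimator with
$$\Tw(d)\le\Psi(d)+O(d+\min\{L,\log n\}).$$
It also satisfies $\Tw(d)=O(\Psi(d)+d)$.
\end{theorem}
\begin{proof}
\emph{Number of queries.} Let $s_\ell=Z_{2^\ell}$ and $j_\ell=s_{\ell+1}-s_\ell\le s_\ell$. When level $\ell$ is refined, Lemma~\ref{find} is applied to at most $s_\ell$ halves, exactly $j_\ell$ of which are positive. So this refinement costs at most
$$s_\ell+j_\ell\log(s_\ell/j_\ell)+O(j_\ell+1)=O(s_\ell).$$
Let $\lambda$ be the last level that is refined; if there is none, the cost is $1$. Put $s=s_\lambda\le d$ and $\ell_0=\lceil\log s\rceil\le\lambda$. Since $s_\ell\le2^\ell$, level $\lambda$ and the levels below $\ell_0$ cost $O(s)$ together. For the levels $\ell_0\le\ell<\lambda$ we have
$$\sum_\ell s_\ell=s(\lambda-\ell_0)-\sum_\ell j_\ell(\ell-\ell_0+1).$$
Their total cost is therefore at most
$$(s+O(1))(\lambda-\ell_0)+\sum_\ell j_\ell\log\frac{s\,2^{-(\ell-\ell_0+1)}}{j_\ell}+O(s).$$
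The sum is at most $s$, because $j\log(a/j)\le a$ for all $a>0$ and $j\ge0$. The algorithm did not stop at level $\lambda$, so $2^\lambda<\min\{100\kappa s(1+x_s),2n\}$. Hence $\lambda-\ell_0\le\psi(s)/s+O(1)$. The total number of queries is thus at most $\psi(s)+O(s+\psi(s)/s)$. Both bounds follow, since $\psi(s)/s\le\log\min\{1+s/\delta,2n\}$.

\smallskip\noindent\emph{Correctness.} Let $|I|=d$. Step 1 is always right. Let $m(s)$ be the least power of two that is at least $100\kappa s(1+x_s)$. If the algorithm stops in step 2 with count $s$, then $m(s)<N$ and $Z_{m(s)}\le s$. By Lemma~\ref{occ}(b), for $j=d-s\ge1$ this has probability at most
\begin{equation}\label{stop}
\left(\frac{eds}{j\,m(s)}\right)^j.
\end{equation}
We divide the wrong outputs into three cases and bound each by $\delta/3$.

\smallskip\noindent\emph{Case 1: $k_s\le\kappa L$.} The output is wrong only if $j\ge k_s$. Then $dk_s/(js)=k_s/j+k_s/s\le4$. Also $\delta^{-1/k_s}-1\ge(1-e^{-1/\kappa})\delta^{-1/k_s}\ge\delta^{-1/k_s}/(2\kappa)$, so $m(s)\ge50s^2\delta^{-1/k_s}/k_s$. Hence (\ref{stop}) is at most $(\delta^{1/k_s}/4)^j\le\delta4^{-j}$. The sum over $j\ge1$ is $\delta/3$.

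\smallskip
In the other two cases $k_s>\kappa L$. By (\ref{gap}), such an $s\le d$ satisfies $k_s\le8\epsilon s$. So these cases occur only if $\epsilon d\ge\kappa L/8$, which we now assume.

\smallskip\noindent\emph{Case 2: $k_s>\kappa L$ and $s<d/2$.} Here $j>d/2$ and $m(s)\ge100\kappa s$, so (\ref{stop}) is at most $e^{-j}$. The sum over $j>d/2$ is at most $2e^{-d/2}\le2\delta^{\kappa/8}\le\delta/3$.

\smallskip\noindent\emph{Case 3: $k_s>\kappa L$ and $s\ge d/2$.} We have $sx_s\ge s^2L/k_s^2\ge L/(64\epsilon^2)$. So the algorithm stops at some $m\ge m_0$, where $m_0$ is the least power of two that is at least $\max\{8d,\kappa L/\epsilon^2\}$. Let $J_m=d-Z_m$ and $u=\epsilon d/8$. By Lemma~\ref{occ}(a) and the choice of $D$,
$$|D-d|\le2|\mu_m(D)-\mu_m(d)|\le4|Z_m-\mu_m(d)|=4|J_m-\E J_m|.$$
A wrong output therefore implies $|J_m-\E J_m|>2u$.

Let $m_1$ be the least power of two that is at least $\max\{m_0,4d/\epsilon\}$. For $m\ge m_1$ we have $\E J_m\le u$. So a deviation above $2u$ at such an $m$ forces $J_{m_1}\ge J_m>2u\ge\E J_{m_1}+u$. Hence a wrong output implies $|J_m-\E J_m|\ge u$ for some power of two $m$ with $m_0\le m\le\min\{m_1,N\}$. For $m_0\le m<m_1$, the minimum in Lemma~\ref{occ}(c) is $\epsilon^2m/512$. The probability of this case is thus at most
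$$2e^{-\epsilon d/16}+2\sum_{i\ge0}e^{-2^i\epsilon^2m_0/512}\le2\delta^{16}+2\sum_{i\ge0}\delta^{4\cdot2^i}\le\delta/3.$$
This completes the proof.\qed
\end{proof}

\subsection{An Upper Bound on the Expected Complexity}
When $d$ is much larger than $V:=L/\epsilon^2$, we cannot afford the $O(d)$ queries of {\bf Split}. In this range we use random queries, as in~\cite{F16,B18}. We generate them from geometric levels, an idea of Flajolet and Martin~\cite{FM85}. The queries are then nested, so the search for the scale of $d$ is free of noise.

Let $|I|=d$. A \emph{probe} gives each item $i$ an independent level $\xi_i\in\{0,1,\ldots\}$ with $\Pr[\xi_i\le\ell]=e^{-2^{-\ell}}$. Its \emph{value} is $M=\max_{i\in I}\xi_i$. The query $\{i:\xi_i>\ell\}$ tells whether $M>\ell$. We have $F(\ell):=\Pr[M\le\ell]=e^{-d/2^\ell}$. Since $1-F(\ell)\le d/2^\ell$ and $F(\ell)\le2^\ell/d$,
\begin{equation}\label{probe}
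\Pr[\,|M-\log d|\ge u\,]\le3\cdot2^{-u}\qquad\text{for all }u\ge0.
\end{equation}

\begin{lemma}\label{sample} For $\epsilon>0$ there is a procedure {\bf Sample} that, given any integer $M_0\ge0$, outputs an integer valid for $d$ with probability at least $1-\delta/2$. It asks at most $|M_0-\log d|+Y$ queries, where $\E Y=O(V)$, and $Y=O(V)$ with probability at least $1-\delta/4$.
\end{lemma}
\begin{proof}
Make $p=\lceil2500V\rceil$ independent probes. Find the value $M_i$ of the $i$th probe by moving one level at a time from $M_{i-1}$, using at most $|M_i-M_{i-1}|+2$ queries. The bound on the number of queries holds with $Y=2\sum_{i=1}^p(1+|M_i-\log d|)$. By (\ref{probe}), $\E Y=O(p)$ and $\E\,2^{Y/4}=2^{O(p)}$. By Markov's inequality, $Y=O(p+L)=O(V)$ with probability at least $1-\delta/4$.

Let $\hat F$ be the empirical distribution function of $M_1,\ldots,M_p$, and let $\ell$ be the least level with $\hat F(\ell)\ge1/4$. Output the integer $D$ nearest to $\hat d=2^\ell\ln(1/\hat F(\ell))$.

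The Dvoretzky--Kiefer--Wolfowitz inequality~\cite{M90} states that $\Pr[\sup|\hat F-F|>\gamma]\le2e^{-2p\gamma^2}$. For $\gamma=\epsilon/50\le0.01$, this is at most $2\delta^2\le\delta/2$. Assume that $\sup|\hat F-F|\le\gamma$. Then $F(\ell)\ge0.24$. Either $\ell=0$, or $F(\ell)^2=F(\ell-1)\le0.26$. In both cases $2^\ell\le2d$. Therefore
$$|\hat d-d|=2^\ell\,|\ln\hat F(\ell)-\ln F(\ell)|\le2d\gamma/0.24\le\epsilon d/2.$$
Since $d$ is an integer, $|D-d|\le2|\hat d-d|\le\epsilon d$.\qed
\end{proof}

The next theorem replaces the bound (\ref{old}). Note that $\Psi(d)=O(L/\epsilon^2)$ always holds, by Lemma~\ref{size}(a).

\begin{theorem}\label{UBexp} For every $c\ge1$ there is an estimator with
$$\Te(d)\le(1-\delta+\delta^c)\log\log d+O(\log\log\log d)+O(c\,\Psi(d)).$$
\end{theorem}
\begin{proof}
The right side is nondecreasing in $d$, so we may assume $|I|=d$. First let $c=1$. Make one probe, and find its value $M_0$ by the unbounded search of Bentley and Yao~\cite{BY76}. This takes at most $\log(M_0+1)+2\log\log(M_0+4)+O(1)$ comparisons. By (\ref{probe}) and Jensen's inequality, the expected cost is at most $\log\log d+O(\log\log\log d)$.

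If $2^{M_0}\ge V$, run {\bf Sample} from $M_0$. Otherwise run {\bf Split}. (For $\epsilon=0$ we always run {\bf Split}.) Both use fresh randomness, so the failure probability is at most $\delta$. By (\ref{probe}), {\bf Sample} is chosen with probability at most $\min\{1,3d/V\}$, and {\bf Split} with probability at most $\min\{1,3V/d\}$. Also $\E|M_0-\log d|=O(1)$. By Lemma~\ref{sample} and Theorem~\ref{UBsharp}, the expected cost of this stage is $O(\Psi(d)+\min\{d,V\})$. By Lemma~\ref{size}(b), this is $O(\Psi(d))$.

For $c>1$ we use a device from~\cite{B18}. Give up at once with probability $\delta-\delta^c$, and otherwise run the estimator above with failure probability $\delta^c$. By Lemma~\ref{size}(a), replacing $L$ by $cL$ multiplies $\Psi(d)$ by $O(c)$.\qed
\end{proof}

\subsection{An Upper Bound on the Worst-Case Complexity}
It remains to match Theorems~\ref{LBorder} and~\ref{LBloglog} in the worst case.

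\begin{theorem}\label{UBworst} There is an estimator with $\Tw(d)=O(\min\{d,\log\log n\}+\Psi(d))$.
\end{theorem}
\begin{proof}
For $\epsilon=0$, use {\bf Split} and Lemma~\ref{size}(b). Let $\epsilon>0$. Make one probe, with value $M$, and find $M_0=\min\{M,\lceil\log n\rceil\}$ by binary search with $\log\log n+O(1)$ queries. This $M_0$ is at least as close to $\log|I|$ as $M$ is. By (\ref{probe}), the distance is $O(L)$ with probability at least $1-\delta/4$. Run {\bf Sample} from $M_0$, and cut it off after $CV$ queries, for a large constant $C$. By Lemma~\ref{sample}, this is an estimator, and it never asks more than $\log\log n+O(V)$ queries.

Now alternate the queries of this estimator with those of {\bf Split}, both set to failure probability $\delta/2$, and return the first output produced. The failure probability is at most $\delta$, and the number of queries is
$$O\big(\min\{\Psi(d)+d,\ \log\log n+V\}\big).$$
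By Lemma~\ref{size}(b), either $d=O(\Psi(d))$ or $V=O(\Psi(d))$. The theorem follows in both cases.\qed
\end{proof}

\end{document}
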